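\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Risk}{\mathcal R}
\newcommand{\lin}{\mathrm{lin}}

\title{Minimax Label Ranking from Multiclass Data:\\ Beyond One-Versus-One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In label ranking, one observes $n$ copies of a pair $(X,Y)$ with $Y\in\{1,\ldots,K\}$ and must learn to sort the labels by their posterior probabilities. Cl\'emen\c{c}on and Vogel bounded the error of the One-Versus-One (OVO) method under a noise condition of exponent $\alpha$, assuming that any two posterior probabilities add up to more than $\varepsilon$. We introduce an estimator that compares candidate rankings at the first rank where they differ. For $0<\alpha<1$ and $\theta=\alpha/(2-\alpha)$, over any well-specified class whose pairwise comparisons have joint VC dimension $D$, its error at confidence $1-\delta$ is at most a multiple of $\varepsilon^{-\alpha}A^{1-\theta}((D+\log(1/\delta))/n)^{\theta}$, where $A$ is the noise constant of the closest pair of labels. The multiple depends on $\alpha$ only. In the original setting, this gains a polynomial factor in $1/\varepsilon$, larger than $K/2$, and removes the logarithms of $n$ and $K$. For rankings given by linear scores it gains a further factor $K^{\theta}$, and we prove that OVO cannot achieve this gain. Lower bounds for two linear models match the upper bound in all parameters, including the bias term.
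\end{abstract}

\section{INTRODUCTION}

Let $(X,Y)$ have an unknown law $P$ on $\R^q\times\{1,\ldots,K\}$, with $K\ge3$. Write $\mu$ for the law of $X$ and $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$. Multiclass classification asks for the label with the largest $\eta_k(x)$. \emph{Label ranking}, as formulated by \citet{CV20}, asks for the whole permutation $\sigma^*_x$ that lists the labels from the most to the least probable. The data are still an ordinary i.i.d.\ sample $\mathcal D=\{(X_i,Y_i):i\le n\}$, and a rule $f$ is judged by
\[
\Risk(f)=\mu\{x: f(x)\neq\sigma^*_x\}.
\]

\citet{CV20} analyse the OVO method, which fits one binary classifier per pair of labels by empirical risk minimization (ERM) over a class $\G$ of VC dimension $V$. They assume that each pair satisfies a noise condition with parameters $(\alpha,B)$ and that $\eta_k+\eta_l>\varepsilon$ for all $k\ne l$. With $\theta=\alpha/(2-\alpha)$, their main theorem (Theorem 10) bounds the risk, for $n$ large enough and at confidence $1-\delta$, by a quantity of order
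\begin{equation}\label{eq:old}
\frac{K^2B^{1-\theta}}{\varepsilon^{1+(3-2\alpha)\theta}}\left(\frac{V\log n+\log(K/\delta)}{n}\right)^{\theta}
+\frac{B^{1-\alpha}}{\varepsilon}\sum_{k<l}\Big(\inf_{g\in\G}L_{k,l}(g)-L^*_{k,l}\Big)^{\alpha}.
\end{equation}
Here $L_{k,l}$ is the classification risk given $Y\in\{k,l\}$ and $L^*_{k,l}$ is its minimum. Since $\varepsilon<2/K$, the power of $\varepsilon$ is also a price paid for the number of labels.

The OVO analysis was extended to incomplete rankings by \citet{FKP22}. \citet{FKKT22} gave efficient algorithms for linear scores with Gaussian features, when noisy full rankings are observed. In binary classification, \citet{HWX26} recently closed the logarithmic gap left by \citet{MN06} for $\alpha<1$. When there is no bias, running their learner on each pair removes the $\log n$ from \eqref{eq:old}. To our knowledge, the right dependence on $K$ and $\varepsilon$ has not been determined, nor whether it is statistically efficient to treat the pairs separately. The closest result on the latter question concerns classification: \citet{DSS12} showed that the all-pairs linear class has dimension about $K^2q$, against $Kq$ for linear scores.

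We answer both questions for $0<\alpha<1$. Our main result, Theorem \ref{thm:main}, is a risk bound for a new estimator over an arbitrary class of rules. The table shows what it gives under the assumptions of \eqref{eq:old}, with no bias and fixed $\delta$. The common factor $B^{1-\theta}n^{-\theta}$ is omitted.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Model & Bound \eqref{eq:old} & Theorem \ref{thm:main}\\
\hline
Each pair is decided by a member of $\G$ & $K^2\varepsilon^{-1-(3-2\alpha)\theta}(V\log n)^{\theta}$ & $K^2\varepsilon^{-\alpha}V^{\theta}$\\
The ranking sorts linear scores & $K^2\varepsilon^{-1-(3-2\alpha)\theta}(q\log n)^{\theta}$ & $K^{2-\theta}\varepsilon^{-\alpha}q^{\theta}$\\
\hline
\end{tabular}
\end{center}
In the parameter range of Theorem \ref{thm:lower}, both new rates are minimax optimal, the first one already for halfspaces. In the second model, learning each pair from its own subsample necessarily costs $K^2$ (Theorem \ref{thm:sep}).

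Section \ref{sec:prel} fixes the notation and the assumptions. Section \ref{sec:main} presents the estimator and its guarantees, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:concl} some open questions. All the theorems are proved in the Appendix.

\section{PRELIMINARIES}\label{sec:prel}

Throughout, $\alpha\in(0,1)$ and
\[
\gamma=\frac{\alpha}{1-\alpha},\qquad \theta=\frac{\alpha}{2-\alpha}=\frac{\gamma}{2+\gamma},\qquad N=\binom K2.
\]
The letters $c,C$ denote positive universal constants, and $C_\alpha$ depends on $\alpha$ only. Their values may change from line to line. We make the usual measurability assumptions of VC theory.

\subsection{From Rankings to Duels}

A \emph{tournament} names a winner for each pair of labels. We identify transitive tournaments with rankings and call the others \emph{cyclic}. A \emph{duel rule} $f$ maps each $x$ to a tournament, and we write $f_{k,l}(x)=+1$ if $k$ beats $l$ and $-1$ otherwise. The risk $\Risk(f)$ makes sense for any duel rule. The \emph{Copeland ranking} of $f(x)$ sorts the labels by their number of wins, with ties broken arbitrarily. It equals $f(x)$ when $f(x)$ is transitive, so an upper bound on $\Risk(f)$ also holds for the Copeland ranking.

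The \emph{dimension} of a class $\F$ of duel rules is the VC dimension of the functions $(x,k,l)\mapsto f_{k,l}(x)$, $f\in\F$, on triples with $k<l$. Two examples will be used.
\begin{itemize}
\item The product class $\G^N$ consists of the rules whose components $f_{k,l}$, $k<l$, lie in $\G$. Its dimension is at most $NV$, because a shattered set has at most $V$ points per pair. We write $\G_\lin$ for the homogeneous halfspaces of $\R^q$, for which $V=q$.
\item The class $\F_\lin$ consists of the rules that sort scores $\langle w_1,x\rangle,\ldots,\langle w_K,x\rangle$ in decreasing order, with ties won by the smaller label. For $k<l$, label $k$ wins exactly when $\langle w_k-w_l,x\rangle\ge0$. This expression is linear in $(w_1,\ldots,w_K)$, so the dimension is at most $Kq$.
\end{itemize}

To measure misspecification, set $b_f(x)=1$ if $f(x)$ is cyclic. Otherwise, set
\[
b_f(x)=\max\big\{|\eta_k(x)-\eta_l(x)|:\ f(x)\text{ and }\sigma^*_x\text{ order }k,l\text{ differently}\big\},
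\]
with $\max\emptyset=0$. The \emph{bias} of $\F$ is $b(\F)=\inf_{f\in\F}\E\, b_f(X)$. For a single pair, let $g^*_{k,l}$ be the sign of $\eta_k-\eta_l$ and put
\[
\mathcal E_{k,l}(g)=\int|\eta_k-\eta_l|\,\I\{g\ne g^*_{k,l}\}\,d\mu
=\mathbb P\{Y\in\{k,l\}\}\,\big(L_{k,l}(g)-L^*_{k,l}\big),
\qquad b_{k,l}=\inf_{g\in\G}\mathcal E_{k,l}(g).
\]

\subsection{Noise Conditions}

Let $\tau_{k,l}=|\eta_k-\eta_l|/(\eta_k+\eta_l)$, with $0/0=0$, and let $\tau=\min_{k<l}\tau_{k,l}$. We use a single condition of the type introduced by \citet{MT99}.

\begin{assumption}\label{A}
For all $t>0$, $\mu\{\tau\le t\}\le At^{\gamma}$.
\end{assumption}

The next two assumptions are those behind \eqref{eq:old}.

\begin{assumption}\label{B}
For all $k<l$ and $t>0$, $\mu\{\tau_{k,l}\le t\}\le Bt^{\gamma}$.
\end{assumption}

\begin{assumption}\label{eps}
For all $k<l$ and all $x$, $\eta_k(x)+\eta_l(x)>\varepsilon$, where $\varepsilon>0$.
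\end{assumption}

Taking $t=1$ shows that $A,B\ge1$. Assumption \ref{B} implies Assumption \ref{A} with $A=NB$, and either one makes $\sigma^*_X$ almost surely unique. Under Assumption \ref{A}, any measurable set $S$ satisfies $\mu(S)\le At^\gamma+t^{-1}\int_S\tau\,d\mu$ for all $t>0$. Balancing the two terms gives
\begin{equation}\label{eq:convert}
\mu(S)\le2A^{1-\alpha}\Big(\int_S\tau\,d\mu\Big)^{\alpha}.
\end{equation}
Under Assumption \ref{B}, the same holds with $(\tau_{k,l},B)$ in place of $(\tau,A)$. Adding Assumption \ref{eps}, we get
\begin{equation}\label{eq:convert2}
\mu\{g\ne g^*_{k,l}\}\le2B^{1-\alpha}\big(\mathcal E_{k,l}(g)/\varepsilon\big)^\alpha.
\end{equation}
Since $\E\, b_f(X)\le\Risk(f)$, it follows that $b(\G^N)=0$ whenever the bias term of \eqref{eq:old} vanishes.

\section{LABEL RANKING BY FIRST DISAGREEMENT}\label{sec:main}

\subsection{The Estimator}

Let $\pi\ne\pi'$ be two rankings of the same set of labels. Read them from the top until they differ, and let $k$ and $l$ be the labels that $\pi$ and $\pi'$ place at that rank. We let this one duel decide between them, by setting
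\[
\psi(\pi,\pi';y)=\I\{y=k\}-\I\{y=l\}.
\]
For all other pairs of tournaments, set $\psi(\pi,\pi';y)=\I\{\pi'\text{ is cyclic}\}-\I\{\pi\text{ is cyclic}\}$. The function $\psi$ is antisymmetric in $(\pi,\pi')$ and takes values in $\{-1,0,1\}$.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\begin{center}\textsc{First-Disagreement Estimator}\end{center}
\textbf{Inputs.} A class $\F$ of duel rules and the sample $\mathcal D$.
\begin{enumerate}
\item (\textsc{Tests.}) For $f,f'\in\F$, let $T_n(f,f')=\frac1n\sum_{i=1}^n\psi(f(X_i),f'(X_i);Y_i)$.
\item (\textsc{Selection.}) Choose $\widehat f\in\F$ minimizing $f'\mapsto\max_{f\in\F}T_n(f,f')$.
\end{enumerate}
\textbf{Output.} At a query point $x$, the Copeland ranking of $\widehat f(x)$.
\end{minipage}}
\end{center}

The extrema are attained because $T_n$ takes finitely many values. The procedure uses none of $\alpha,A,\varepsilon,\delta$. Selecting a candidate through antisymmetric tests is a classical idea of Le Cam and Birg\'e, and the min-max form above is that of the $\rho$-estimators of \citet{BBS17}. What is specific to label ranking is the test $\psi$ and its analysis.

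\subsection{Statistical Guarantees}

Define
\[
\Phi_n(A,z,b)=\varepsilon^{-\alpha}\left\{A^{1-\theta}\Big(\frac zn\Big)^{\theta}+A^{1-\alpha}b^{\alpha}\right\},
\qquad
r_n(A,z)=\Big(\frac{A^{1-\alpha}z}{n}\Big)^{\frac1{2-\alpha}}.
\]
The two are linked by the identity $A^{1-\alpha}r_n(A,z)^\alpha=A^{1-\theta}(z/n)^\theta$.

\begin{theorem}\label{thm:main}
Let $\F$ have dimension at most $D$, with $D\ge1$, and let Assumptions \ref{A} and \ref{eps} hold. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Risk(\widehat f)\le C_\alpha\,\Phi_n\big(A,\ D+\log(1/\delta),\ b(\F)\big).
\]
\end{theorem}

The first disagreement depends on all $N$ duels, so a direct VC argument would replace $D$ by $D\log K$. We avoid this loss as follows. When the observed label has probability about $2^{-i}$, the test can be computed on the $O(2^i)$ labels of comparable or greater probability, up to an error controlled by the mean of the test and the bias (Lemma \ref{lem:local}). The restricted test has dimension $O(iD)$ and conditional second moment $O(2^{-i})$, and the resulting bounds are summable in $i$. To avoid a factor $\log n$, we split the feature space into dyadic noise levels. That idea is due to \citet{HWX26}; here it enters only the proof.

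Taking $A=NB$ and the two classes of Section \ref{sec:prel} gives the rates announced above.

\begin{corollary}\label{cor}
Let Assumptions \ref{B} and \ref{eps} hold, and suppose $b(\F)=0$. With probability at least $1-\delta$,
\[
\Risk(\widehat f)\le\frac{C_\alpha B^{1-\theta}}{\varepsilon^{\alpha}n^{\theta}}\times
\begin{cases}
K^2\,\big(V+K^{-2}\log(1/\delta)\big)^{\theta}&\text{if }\F=\G^N,\ V\ge1,\\[2pt]
K^{2-\theta}\,\big(q+K^{-1}\log(1/\delta)\big)^{\theta}&\text{if }\F=\F_\lin.
\end{cases}
\]
\end{corollary}

Apart from the logarithms, the first line improves \eqref{eq:old} by the factor $\varepsilon^{-(2-\alpha^2)/(2-\alpha)}$, which exceeds $K/2$. Theorem \ref{thm:main} follows from the next result, which does not need Assumption \ref{eps}. Let $\Delta_*=\min_{k<l}|\eta_k-\eta_l|$, and let $\widehat y(x)$ be the label ranked first by the estimator.

\begin{proposition}\label{prop:gap}
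Let $\F$ be as in Theorem \ref{thm:main}, let Assumption \ref{A} hold, and put $z=D+\log(1/\delta)$. If $n\ge Kz/2$, then with probability at least $1-\delta$ both
\[
\int\Delta_*\,\I\{\widehat f\ne\sigma^*\}\,d\mu
\qquad\text{and}\qquad
\int\big(\max_k\eta_k(x)-\eta_{\widehat y(x)}(x)\big)\,\mu(dx)
\]
are at most $12\,b(\F)+C_\alpha r_n(A,z)$.
\end{proposition}

The second integral is the excess classification risk of $\widehat y$. Its rate is $n^{-1/(2-\alpha)}$, whereas Corollary 13 of \citet{CV20} gives $(\log n/n)^{\alpha/(2-\alpha)}$.

The same tools sharpen both terms of \eqref{eq:old} for OVO itself. Let $\widehat g=(\widehat g_{k,l})_{k<l}$, where $\widehat g_{k,l}$ minimizes over $\G$ the number of errors on $\mathcal D_{k,l}=\{(X_i,Y_i):Y_i\in\{k,l\}\}$.

\begin{proposition}\label{prop:ovo}
Let $\G$ have VC dimension at most $V$, with $V\ge1$, and let Assumptions \ref{B} and \ref{eps} hold. For every $n\ge1$, with probability at least $1-\delta$,
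\[
\Risk(\widehat g)\le C_\alpha\sum_{k<l}\Phi_n\big(B,\ V+\log(1/\delta),\ b_{k,l}\big).
\]
\end{proposition}

\begin{remark}\label{rem:massart}\textsc{(Bounded noise)}
The endpoint $\alpha=1$ corresponds to $\tau\ge h>0$ almost surely. Under this condition and Assumption \ref{eps}, with $z=D\log K+\log(1/\delta)$, we have with probability at least $1-\delta$
\[
\Risk(\widehat f)\le\frac{C}{\varepsilon h}\Big\{b(\F)+\frac{z}{nh}\log\Big(e+\frac{nh^2}{z}\Big)\Big\}.
\]
This is also proved in the Appendix. We do not claim that its logarithms are optimal.
\end{remark}

\section{LOWER BOUNDS}\label{sec:lower}

In this section we assume
\begin{equation}\label{eq:range}
q\ge7,\qquad 0<\varepsilon\le\frac1{32K},\qquad B\ge(4K)^{\gamma}.
\end{equation}
Let $\mathcal P(\F,b)$ be the set of laws that satisfy Assumptions \ref{B} and \ref{eps} and for which $b(\F)\le b$.

\begin{theorem}\label{thm:lower}
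Assume \eqref{eq:range}, and let $(\F,D)$ be $(\G_\lin^N,Nq)$ or $(\F_\lin,Kq)$. For all $n\ge1$, $b\ge0$, $\delta\in(0,1/16]$ and every estimator $\widetilde f$, whether or not it takes values in $\F$,
\[
\sup_{P\in\mathcal P(\F,b)}\mathbb P\Big\{\Risk(\widetilde f)\ge c\min\big\{1,\ \Phi_n(NB,\ D+\log(1/\delta),\ b)\big\}\Big\}\ge\delta.
\]
\end{theorem}

For these two classes, Theorem \ref{thm:main} is therefore sharp in $n,K,q,B,\varepsilon,\delta$ and $b$ simultaneously, up to a factor depending on $\alpha$. The exponent of $\varepsilon$ deserves a comment. A pair of rare labels receives about $n\varepsilon$ observations, which suggests the smaller factor $\varepsilon^{-\theta}$. The hard laws are worse than this: they make the pair frequent on a small hidden set, and the observations from that set mask the signal elsewhere.

\begin{remark}\textsc{(On the parameter range)}
The assumptions themselves restrict the noise constant. Under Assumption \ref{eps}, the $K-1$ largest probabilities lie in $(\varepsilon/2,1]$. Since $\tau_{k,l}\le\frac12|\log(\eta_k/\eta_l)|$, we have $\tau\le\log(2/\varepsilon)/(2K-4)$ everywhere, so $A\ge((2K-4)/\log(2/\varepsilon))^\gamma$. The condition on $B$ in \eqref{eq:range} is a stronger requirement of the same kind. In particular, $K$ still affects Theorem \ref{thm:main} through the admissible values of $A$, $\varepsilon$ and $D$.
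\end{remark}

Call an estimator $\widetilde f$ \emph{pairwise} if each $\widetilde f_{k,l}$ is computed from $\mathcal D_{k,l}$ alone, by any binary learner.

\begin{theorem}\label{thm:sep}
Assume \eqref{eq:range} and let $\mathcal P=\mathcal P(\F_\lin,0)$. For every pairwise estimator and every $n\ge1$,
\[
\sup_{P\in\mathcal P}\E\,\Risk(\widetilde f)\ge c\min\big\{1,\ K^2\varepsilon^{-\alpha}B^{1-\theta}(q/n)^{\theta}\big\}.
\]
Suppose moreover that $\sup_{P\in\mathcal P}\E\,\mathcal E_{k,l}(\widetilde f_{k,l})=o(n^{-\theta})$ for all $k<l$, as is the case for ERM over $\G_\lin$. Then the Copeland ranking of $\widetilde f$ obeys the same lower bound for all sufficiently large $n$.
\end{theorem}

Integrating Corollary \ref{cor} over $\delta$ bounds the expected risk of $\widehat f$ on $\mathcal P$ by $C_\alpha K^{2-\theta}\varepsilon^{-\alpha}B^{1-\theta}(q/n)^\theta$. Thus OVO loses a factor of order $K^\theta$, even with a rate-optimal binary learner.

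\section{CONCLUSION}\label{sec:concl}

Comparing rankings at their first disagreement gives a label ranking bound governed by one noise constant and one dimension. The bound is minimax optimal for pairwise halfspaces and for linear scores, and in the latter model it is out of reach of OVO. Our results are statistical: we do not give an efficient algorithm for the min-max problem. The exact rates outside the range \eqref{eq:range}, and the exact logarithms under bounded noise, are not determined here.

\section*{APPENDIX - TECHNICAL DETAILS}

We write $P_n$ for the empirical measure and $Ph=\E\,h(X,Y)$. A class of finitely-valued functions has \emph{level dimension} at most $d$ if, for each $v\ne0$, the sets $\{h=v\}$ form a class of VC dimension at most $d$.

\subsection*{Two Deviation Inequalities}

We use two published facts about a class $\mathcal C$ of VC dimension at most $d$, with $d\ge1$, and the empirical measure $Q_m$ of $m$ independent draws from a law $Q$. Each holds with probability at least $1-\delta$, simultaneously for all $S\in\mathcal C$.
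\begin{itemize}
\item[(F1)] If $a,\nu\in(0,1/3]$ and $ma^2\nu\ge C(d\log(1/\nu)+\log(1/\delta))$, then $|Q_m(S)-Q(S)|\le a(Q_m(S)+Q(S)+\nu)$ \citep{LLS01}.
\item[(F2)] $|Q_m(S)-Q(S)|\le C\sqrt{(d+\log(1/\delta))/m}$ \citep{T94,LLS01}.
\end{itemize}

\begin{lemma}\label{lem:rel}
Suppose that all members of $\mathcal C$ lie in a set $E$ with $P(E)\le M$. Let $\lambda\in(0,1]$ and $z\ge d+\log(1/\delta)$. With probability at least $1-\delta$, for all $S\in\mathcal C$,
\[
|P_n(S)-P(S)|\le\lambda P(S)+\frac{Cz}{n\lambda}\log\Big(e+\frac{nM\lambda^2}{z}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $P(E)>0$. Let $Q=P(\cdot\mid E)$, condition on the number $m$ of observations in $E$, and put $u=m\lambda^2/z$. We claim that, with probability at least $1-\delta/2$, for all $S$,
\begin{equation}\label{eq:cond}
m|Q_m(S)-Q(S)|\le\lambda mQ(S)+C(z/\lambda)\log(e+u).
\end{equation}
There is nothing to prove if $m=0$. Otherwise, let $\nu=C_1\log(e+u)/u$ for a large constant $C_1$, so that $1/\nu\le u$. If $\nu\le1/3$, then (F1) applies with $a=\lambda/3$ and gives $|Q_m(S)-Q(S)|\le\lambda(Q(S)+\nu)$, which is \eqref{eq:cond}. If $\nu>1/3$, then $u\le C$, and (F2) bounds the left side of \eqref{eq:cond} by $C\sqrt{mz}=C\sqrt u\,z/\lambda$. This proves the claim.

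By Bernstein's inequality, $|m-nP(E)|\le\lambda nP(E)+Cz/\lambda$ with probability at least $1-\delta/2$. On both events, $u\le2nM\lambda^2/z+C$ and
\[
n|P_n(S)-P(S)|\le m|Q_m(S)-Q(S)|+|m-nP(E)|\,Q(S)\le3\lambda nP(S)+C(z/\lambda)\log(e+u).
\]
Replacing $\lambda$ by $\lambda/3$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $\tau:\R^q\to[0,1]$ be any function with $\mu\{\tau\le s\}\le As^\gamma$ for all $s>0$. Let $\mathcal H$ be a class of $\{-1,0,1\}$-valued functions of level dimension at most $d$, with $d\ge1$, such that $\E[|h|\mid X]\le W$ for all $h\in\mathcal H$. Fix $t\in(0,1]$ and $z\ge d+\log(1/\delta)$. With probability at least $1-\delta$, for all $h\in\mathcal H$,
\[
|(P_n-P)h|\le\frac{P(\tau|h|)}{100}+WAt^{1+\gamma}+\frac{C_\alpha z}{nt}\log\Big(e+\frac{nAt^{2+\gamma}}{z}\Big).
\]
\end{lemma}

\begin{proof}
Let $E_0=\{(x,y):\tau(x)\le t\}$ and $E_j=\{(x,y):2^{j-1}t<\tau(x)\le2^jt\}$ for $j\ge1$. For each nonempty $E_j$ and each sign, apply Lemma \ref{lem:rel} to the sets $\{h=\pm1\}\cap E_j$, with failure probability $2^{-j-2}\delta$ and
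\[
M_j=A(2^jt)^\gamma,\qquad\lambda_j=2^{j-1}t/100\le1,\qquad z_j=(j+3)z.
\]
The terms $\lambda_jP(|h|\I_{E_j})$ with $j\ge1$ add up to at most $P(\tau|h|)/100$. The term with $j=0$ is at most $WAt^{1+\gamma}$. The remaining terms add up to at most
\[
\frac{Cz}{nt}\sum_{j\ge0}(j+3)2^{-j}\log\Big(e+2^{j(2+\gamma)}\frac{nAt^{2+\gamma}}{z}\Big)
\le\frac{C_\alpha z}{nt}\log\Big(e+\frac{nAt^{2+\gamma}}{z}\Big).\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop:gap}}

Put $r=r_n(A,z)$ and fix a deterministic $\bar f\in\F$ with $\bar b:=\E\,b_{\bar f}(X)\le b(\F)+r$. For $f\in\F$, write $\psi_f(x,y)=\psi(f(x),\bar f(x);y)$. Define
\[
\Delta_f(x)=
\begin{cases}
1&\text{if $f(x)$ or $\bar f(x)$ is cyclic},\\
0&\text{if they are the same ranking},\\
|\eta_k(x)-\eta_l(x)|&\text{if they are rankings that first differ by placing $k$ and $l$, respectively},
\end{cases}
\]
and let $G_f=\Delta_f+b_{\bar f}$.

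\medskip\noindent\textbf{Step 1: reduction to $PG_{\widehat f}$.}
If $f(x)\ne\sigma^*_x$, then $f(x)\ne\bar f(x)$ or $\bar f(x)\ne\sigma^*_x$. In either case $G_f(x)\ge\Delta_*(x)$. If both tournaments are transitive, the probability of the top label of $\bar f(x)$ is within $b_{\bar f}(x)$ of $\max_k\eta_k(x)$, and within $\Delta_f(x)$ of the probability of the top label of $f(x)$. If one is cyclic, then $G_f(x)\ge1$. Hence both integrals in the proposition are at most $PG_{\widehat f}$.

\medskip\noindent\textbf{Step 2: the mean of the test.}
We have $\E[\psi_f\mid X]\le-\Delta_f+2b_{\bar f}$. Indeed, if $\bar f(x)$ is cyclic, the right side equals $1$. If only $f(x)$ is cyclic, then $\psi_f=-1$. If the two rankings are equal, then $\psi_f=\Delta_f=0$. For distinct rankings, the left side is $\eta_k-\eta_l$. This equals $-\Delta_f$ unless $\eta_k>\eta_l$, in which case $\bar f(x)$ misorders $k,l$ and $\Delta_f\le b_{\bar f}$. Integrating,
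\begin{equation}\label{eq:mean}
P\psi_f\le-PG_f+3\bar b.
\end{equation}

\medskip\noindent\textbf{Step 3: restriction to probable labels.}
For $i\ge1$, say that $y$ has \emph{level} $i$ at $x$ if $2^{-i}<\eta_y(x)\le2^{1-i}$. Let $\mathcal Y_i(x)=\{k:\eta_k(x)>2^{-i-1}\}$, a set of fewer than $2^{i+1}$ labels. If $y$ has level $i$ at $x$, and the restrictions $\pi,\bar\pi$ of $f(x),\bar f(x)$ to $\mathcal Y_i(x)$ are both transitive, set $\psi_{f,i}(x,y)=\psi(\pi,\bar\pi;y)$. Otherwise set $\psi_{f,i}(x,y)=0$. For a given $f$, these functions have disjoint supports.

\begin{lemma}\label{lem:local}
Almost surely, for every $f\in\F$,
\begin{enumerate}
\item[(a)] $\E[|\psi_{f,i}|\mid X]\le2^{2-i}$ for all $i\ge1$;
\item[(b)] $\E[|\psi_f-\sum_{i\ge1}\psi_{f,i}|\mid X]\le20\,G_f(X)$;
\item[(c)] $\tau(X)\sum_{i\ge1}\E[|\psi_{f,i}|\mid X]\le21\,G_f(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
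Fix $x$ and drop it from the notation. At most two labels $y$ have $\psi_{f,i}(y)\ne0$, and each has probability at most $2^{1-i}$. This proves (a).

If $f$ or $\bar f$ is cyclic, then $G_f\ge1$ and (b), (c) are immediate. If they are the same ranking, all the functions vanish. In the remaining case they share an initial segment $\Pi$, possibly empty, followed by $k$ in $f$ and by $l\ne k$ in $\bar f$.

Let $y$ have level $i$ and suppose $\psi_f(y)\ne\psi_{f,i}(y)$. Both restrictions to $\mathcal Y_i$ begin with the labels of $\Pi\cap\mathcal Y_i$, in the same order. This has two consequences. First, $y\notin\Pi$, since otherwise both values would be zero. So $y=l$ or $\bar f$ puts $l$ before $y$, and therefore $\eta_y\le\eta_l+b_{\bar f}$. Second, $k$ and $l$ are not both in $\mathcal Y_i$, since otherwise they would also be the first disagreement of the restrictions. So $\min(\eta_k,\eta_l)\le2^{-i-1}<\eta_y/2$. Together,
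\[
\eta_y\le\min(\eta_k,\eta_l)+\Delta_f+b_{\bar f}<\eta_y/2+G_f,
\]
that is, $\eta_y<2G_f$. Only such labels contribute to (b), and $\psi_f$ is nonzero at two labels. By (a), the left side of (b) is thus at most
\[
4G_f+\sum_{i:\,2^{-i}<2G_f}2^{2-i}\le20\,G_f.
\]
Finally, $\tau\,\E[|\psi_f|\mid X=x]=\tau(\eta_k+\eta_l)\le\Delta_f$. With (b), the bound $\tau\le1$ and the disjointness of the supports, this gives (c).
\end{proof}

\noindent\textbf{Step 4: dimensions.}
Suppose that $h_f(x,y)$ depends on $f$ only through at most $M$ duels of $f(x)$, and that the choice of these duels depends on $(x,y)$ alone. By Sauer's lemma, the functions $h_f$ have at most $(emM/D)^D$ restrictions to any $m\ge D$ points. Shattering requires $2^m\le(emM/D)^D$, so the level dimension is at most $CD\log(eM)$. Taking $M=2^{2i+1}$ shows that $\{\psi_{f,i}:f\in\F\}$ has level dimension at most $CiD$.

Let $I=\lfloor\log_2(n/z)\rfloor\ge0$ and $R_f=\psi_f-\sum_{i=1}^I\psi_{f,i}$. The functions $R_f$ take values in $\{-2,\ldots,2\}$. Taking $M=N$ shows that they have level dimension at most $CD\log K$.

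\medskip\noindent\textbf{Step 5: uniform deviations.}
For $1\le i\le I$, apply Lemma \ref{lem:shell} to $\{\psi_{f,i}:f\in\F\}$, with failure probability $2^{-i-1}\delta$, with $Ciz$ in place of $z$, and with
\[
W=2^{2-i},\qquad t=t_i=\Big(\frac{2^iz}{nA}\Big)^{\frac1{2+\gamma}}\le1.
\]
We have $z/(nt_i)=2^{-i/(2+\gamma)}r$ and $WAt_i^{1+\gamma}=4z/(nt_i)$, and the logarithm in the lemma is at most $\log(e+2^i)$. Hence, for all $f$,
\[
|(P_n-P)\psi_{f,i}|\le\frac{P(\tau|\psi_{f,i}|)}{100}+C_\alpha\,i^2\,2^{-i/(2+\gamma)}\,r.
\]
By Lemma \ref{lem:local}(c), the right sides add up to at most $0.21\,PG_f+C_\alpha r$.

By Lemma \ref{lem:local}(a) and (b), $P|R_f|\le20PG_f+2^{2-I}\le20PG_f+8z/n$. Apply Lemma \ref{lem:rel} to the sets $\{R_f=v\}$ for each of the four nonzero values $v$, with $M=1$, $\lambda=1/100$ and failure probability $\delta/8$. This gives, for all $f$,
\[
|(P_n-P)R_f|\le0.2\,PG_f+C\,\frac zn\,(\log K)\log\Big(e+\frac nz\Big).
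\]
Since $K\le2n/z$, $\alpha<1$ and $A\ge1$, the last term is at most $C_\alpha(z/n)^{1/(2-\alpha)}\le C_\alpha r$. So, with probability at least $1-\delta$ and with $r'=C_\alpha r$,
\begin{equation}\label{eq:dev}
|(P_n-P)\psi_f|\le\tfrac12PG_f+r'\qquad\text{for all }f\in\F.
\end{equation}

\medskip\noindent\textbf{Step 6: selection.}
By \eqref{eq:mean} and \eqref{eq:dev}, $T_n(f,\bar f)\le-\frac12PG_f+3\bar b+r'$ for all $f\in\F$. Antisymmetry and the definition of $\widehat f$ now give
\[
\tfrac12PG_{\widehat f}-3\bar b-r'\le T_n(\bar f,\widehat f)\le\max_fT_n(f,\widehat f)\le\max_fT_n(f,\bar f)\le3\bar b+r'.
\]
Therefore $PG_{\widehat f}\le12\bar b+4r'$, and Step 1 concludes the proof.\qed

\subsection*{Proof of Theorem \ref{thm:main} and Remark \ref{rem:massart}}

Let $z=D+\log(1/\delta)$. If $n<Kz/2$, then $z/n>2/K>\varepsilon$, so $\Phi_n\ge\varepsilon^{\theta-\alpha}\ge1$ and the theorem is trivial. Otherwise, use $\Delta_*\ge\varepsilon\tau$, inequality \eqref{eq:convert} with $S=\{\widehat f\ne\sigma^*\}$, and Proposition \ref{prop:gap}. They give
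\[
\Risk(\widehat f)\le2A^{1-\alpha}\varepsilon^{-\alpha}\big(12\,b(\F)+C_\alpha r_n(A,z)\big)^\alpha\le C_\alpha\Phi_n(A,z,b(\F)).
\]

For the remark, let $z=D\log K+\log(1/\delta)$ and $r'=\frac{Cz}{nh}\log(e+nh^2/z)$, and choose $\bar f$ with $\bar b\le b(\F)+r'$. The condition $\tau\ge h$ gives $hP|\psi_f|\le PG_f$. By Step 4, the functions $\psi_f$ have level dimension at most $CD\log K$. Lemma \ref{lem:rel} with $M=1$ and $\lambda=h/2$ then yields \eqref{eq:dev} directly. Steps 1, 2 and 6, together with $\Delta_*\ge\varepsilon h$, give the stated bound.\qed

\subsection*{Proof of Proposition \ref{prop:ovo}}

Fix $k<l$. The excess loss of $g\in\G$ is
\[
h_g(x,y)=\I\{g(x)\ne g^*_{k,l}(x)\}\,g^*_{k,l}(x)\,(\I\{y=k\}-\I\{y=l\}).
\]
These functions have level dimension at most $V$ and satisfy $Ph_g=P(\tau_{k,l}|h_g|)=\mathcal E_{k,l}(g)$. The classifier $\widehat g_{k,l}$ minimizes $P_nh_g$. Let $u>0$ and $z=V+u$. If $z\le n$, apply Lemma \ref{lem:shell} with $(\tau_{k,l},B)$, $W=1$ and $t=(z/(nB))^{1/(2+\gamma)}$. With probability at least $1-e^{-u}$, it gives $|(P_n-P)h_g|\le Ph_g/100+C_\alpha r_n(B,z)$ for all $g$, and hence
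\begin{equation}\label{eq:pair}
\mathcal E_{k,l}(\widehat g_{k,l})\le2b_{k,l}+C_\alpha r_n(B,V+u).
\end{equation}
If $z>n$, then \eqref{eq:pair} is trivial.

Let $Z_{k,l}$ be the least $u\ge0$ for which \eqref{eq:pair} holds. Then $\mathbb P\{Z_{k,l}>u\}\le e^{-u}$, so $\E\,e^{Z_{k,l}/2}\le2$. By convexity, the average $\bar Z$ of these $N$ variables also satisfies $\E\,e^{\bar Z/2}\le2$. Thus $\bar Z\le2\log(2/\delta)$ with probability at least $1-\delta$. Summing \eqref{eq:convert2} over the pairs, and using the concavity of $u\mapsto(V+u)^\theta$, we obtain
\[
\Risk(\widehat g)\le C_\alpha\sum_{k<l}\Phi_n(B,V+Z_{k,l},b_{k,l})\le C_\alpha\sum_{k<l}\Phi_n(B,V+\bar Z,b_{k,l}).
\]
The proposition follows.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Step 1: the rankings.}
We use the classical neighborliness of the moment curve. Let $J=\lfloor(K-1)/2\rfloor\ge K/4$ and $q'=q-6\ge q/7$. Fix disjoint sets $F,F'\subset\{2,\ldots,K\}$ of size $J$, and algebraically independent reals $\zeta_2,\ldots,\zeta_K$. Let $\phi_{k,l}\in\R^5$ list the coefficients of the polynomial $-(\zeta-\zeta_k)^2(\zeta-\zeta_l)^2$ by increasing degree. For $k\in F$, $l\in F'$ and $1\le v\le q'$, define the \emph{cell}
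\[
U_{k,l,v}=\{(\phi_{k,l},\mathbf e_v,u):0\le u<1\}\subset\R^q,
\]
where $\mathbf e_v$ is the $v$th basis vector of $\R^{q'}$. Let $U$ be the union of these $J^2q'$ disjoint cells. Give label $a$ the base score $\langle w_a,x\rangle$, where
\[
w_1=(0,0,0,0,-1,0,\ldots,0),\qquad w_a=(1,\zeta_a,\ldots,\zeta_a^4,0,\ldots,0)\quad(a\ge2).
\]
On $U_{k,l,v}$, label $1$ has score $1$, labels $k$ and $l$ have score $0$, and the other labels have negative scores, which are distinct by algebraic independence. We call $\{k,l\}$ the \emph{contested} pair of the cell. At the extra point $x_0=w_1$, the scores are $1$ and $-\zeta_a^4$, and they are all distinct.

For a measurable $\omega:U\to\{-1,1\}$, let $s_\omega$ sort the base scores on $U\cup\{x_0\}$, with the contested duel won by $k$ when $\omega(x)=1$ and by $l$ otherwise. Let $\xi>0$ be less than half of every nonzero gap between base scores on this set.
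\begin{itemize}
\item If $\omega$ equals a constant $\omega_{k,l,v}$ on each cell, then $s_\omega$ is the restriction of a member of $\G_\lin^N$. For $(k,l)\in F\times F'$, use the sign of $\langle w_k-w_l,x\rangle+\xi\sum_v\omega_{k,l,v}x_{5+v}$. For the other pairs, use the base scores.
\item If $\omega$ equals a constant $\omega_{k,v}$ on each set $\bigcup_lU_{k,l,v}$, then $s_\omega$ is the restriction of a member of $\F_\lin$. It suffices to add $\xi\sum_v\omega_{k,v}x_{5+v}$ to the score of each $k\in F$.
\end{itemize}
Thus $\F$ realizes all sign patterns on $d$ \emph{blocks}, with $d=J^2q'$ in the first case and $d=Jq'$ in the second. In both cases $d\ge cD$.

\medskip\noindent\textbf{Step 2: the laws.}
For $m\in(0,1]$, let $\mu$ spread mass $m$ uniformly over $U$ and put the rest at $x_0$. Set
\[
A_0=J^2B\ge NB/8,\qquad t_0=3(m/A_0)^{1/\gamma}\le\frac{3}{4K}\le\frac14.
\]
Let $H\subset[0,1)$ have Lebesgue measure $\rho$. At a point $x\in U_{k,l,v}$ with last coordinate $u$, put
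\[
\eta_k=p,\qquad\eta_l=p(1-\omega(x)t),\qquad\text{where }
(p,t)=\begin{cases}(1/8,\ \rho^{1/\gamma}t_0)&\text{if }u\in H,\\(8\varepsilon,\ t_0)&\text{otherwise.}\end{cases}
\]
At $x_0$, give probabilities $3/16$ and $1/8$ to the labels of ranks $2$ and $3$. At every point of $U\cup\{x_0\}$, give probability $\varepsilon(2-j/K)$ to the label of rank $j\ge4$, and give the remainder to label $1$. This remainder is at least $1-5/16-2K\varepsilon\ge5/8$. Outside $U\cup\{x_0\}$, set $\eta=\eta(x_0)$. Call the resulting law $P_{\omega,H}$.

Its optimal ranking is $s_\omega$, and Assumption \ref{eps} holds because all probabilities are at least $\varepsilon$. At each point, every pair $\{a,a'\}$ that is not contested there satisfies
\begin{equation}\label{eq:easy}
\tau_{a,a'}\ge\frac1{4K},\qquad|\eta_a-\eta_{a'}|\ge\frac{\varepsilon}{K}.
\end{equation}
We now check Assumption \ref{B} at a threshold $s$. If $s\ge1/(4K)$, then $Bs^\gamma\ge1$. For smaller $s$, only the cells where the pair is contested matter, and there $\tau_{k,l}\ge t/3$. These cells have total mass $m/J^2=B(t_0/3)^\gamma$, which settles the case $s\ge t_0/3$. Their part with $u\in H$ has mass $B(\rho^{1/\gamma}t_0/3)^\gamma$, which settles the case $\rho^{1/\gamma}t_0/3\le s<t_0/3$. For still smaller $s$, the set $\{\tau_{k,l}\le s\}$ is null.

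Let $\Lambda$ be the $\mu$-mass of the points of $U$ at which $\widetilde f$ gets the contested duel wrong. Then $\Lambda\le\min\{m,\Risk(\widetilde f)\}$. As a function of the sample and of $\omega$, the loss $\Lambda$ does not depend on $H$.

\medskip\noindent\textbf{Step 3: hiding the set $H$.}
Take $\rho=\varepsilon^\alpha$. Cut $[0,1)$ into $L$ equal intervals. In each one, viewed as a circle, choose independently a uniformly placed arc of relative length $\rho$. Let $H$ be the union of these arcs, which always has measure $\rho$, and let $\bar P_\omega=\E_HP_{\omega,H}$.

With probability at least $1-n^2/L$, the sample points in $U$ have their last coordinates in distinct intervals. Given such points, their memberships in $H$ are independent. So $\E_H[P_{\omega,H}^{\otimes n}]$ is within total variation distance $n^2/L$ of $\bar P_\omega^{\otimes n}$, and $\bar P_\omega$ does not depend on $L$. Letting $L\to\infty$, we get for every bounded statistic $\varphi$
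\begin{equation}\label{eq:transfer}
\sup_H\int\varphi\,dP_{\omega,H}^{\otimes n}\ge\int\varphi\,d\bar P_\omega^{\otimes n},
\end{equation}
where the supremum is over sets of measure $\rho$. It therefore suffices to bound $\Lambda$ from below under the laws $\bar P_\omega$.

Under $\bar P_\omega$, the contested labels have probabilities $\bar p$ and $\bar p-\omega(x)\bar g$. Since $\rho^{1+1/\gamma}=\varepsilon$,
\[
\frac{\varepsilon^\alpha}{8}\le\bar p\le\frac18,\qquad
\bar g=\frac{\varepsilon t_0}{8}+8(1-\rho)\varepsilon t_0\le9\varepsilon t_0,\qquad\bar g\le\frac{\bar p}{4}.
\]
Changing $\omega(x)$ moves mass $2\bar g$ between labels $l$ and $1$. The chi-square divergence between the two conditional laws is at most $C\bar g^2/\bar p$. Consequently,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\bar P_\omega^{\otimes n},\bar P_{\omega'}^{\otimes n})\le n\kappa\,\mu\{\omega\ne\omega'\},
\qquad\kappa=C\varepsilon^{2-\alpha}(m/A_0)^{2/\gamma}.
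\end{equation}
Given $z>0$, choose
\begin{equation}\label{eq:m}
m=\min\big\{1,\ c\,\varepsilon^{-\alpha}A_0^{1-\theta}(z/n)^\theta\big\}.
\end{equation}
Since $1+2/\gamma=1/\theta$, a small enough universal $c$ ensures that $n\kappa m\le z/2$.

\medskip\noindent\textbf{Step 4: the estimation term.}
We use Assouad's argument and a two-point argument \citep[Chapter 2]{Tsy09}. Take $z=\max\{d,\log(1/\delta)\}$ in \eqref{eq:m}.

Suppose $z=d$, and draw independent uniform signs on the $d$ blocks. By \eqref{eq:kl} and Pinsker's inequality, flipping one sign changes the law of the sample by at most $1/2$ in total variation. At each point of $U$, the contested duel is then wrong with probability at least $1/4$, so $\E\Lambda\ge m/4$. Since $\Lambda\le m$, it follows that $\mathbb P\{\Lambda\ge m/8\}\ge1/7\ge\delta$ for some $\omega$.

Suppose $z=\log(1/\delta)$, and consider $\omega\equiv1$ and $\omega\equiv-1$. The two losses add up to $m$. By the Bretagnolle--Huber inequality, under one of the two laws we have $\mathbb P\{\Lambda\ge m/2\}\ge\frac14e^{-z/2}=\frac14\sqrt\delta\ge\delta$.

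With \eqref{eq:transfer}, this proves the theorem for $b=0$.

\medskip\noindent\textbf{Step 5: the bias term.}
For $b>0$, take instead $H=\emptyset$ and $m=\min\{1,A_0^{1-\alpha}(b/(24\varepsilon))^\alpha\}$, and allow any measurable $\omega$. A member of $\F$ that realizes the constant sign $1$ can err only on contested duels. Hence, under $P_{\omega,\emptyset}$,
\[
b(\F)\le8\varepsilon t_0m=24\,\varepsilon\,m^{1/\alpha}A_0^{-1/\gamma}\le b.
\]
Cut $U$ into $d'$ pieces of equal mass and draw independent uniform signs on them. Flipping one sign gives a Kullback--Leibler divergence of at most $Cn/d'$, which is below $1/2$ for large $d'$. As in Step 4, $\mathbb P\{\Lambda\ge m/8\}\ge1/7$ for some $\omega$. The larger of the bounds from Steps 4 and 5 gives the theorem.\qed

\subsection*{Proof of Theorem \ref{thm:sep}}

Use the laws of Steps 1--3 above, with independent uniform signs $\omega_{k,v}$ on the blocks $\bigcup_lU_{k,l,v}$. Then every $P_{\omega,H}$ belongs to $\mathcal P$. This time, take $z=J^2q'$ in \eqref{eq:m}, so that each cell has mass $m/z$.

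Fix a cell $U_{k,l,v}$. The law of $\mathcal D_{k,l}$ depends only on $\mu$, $\eta_k$ and $\eta_l$. Changing the sign on a cell $U_{k,l',v}$ with $l'\ne l$ alters only $\eta_{l'}$ and $\eta_1$. So flipping the whole block has the same effect on the law of $\mathcal D_{k,l}$ as flipping the single cell $U_{k,l,v}$. By \eqref{eq:kl} and data processing, the resulting divergence is at most $n\kappa m/z\le1/2$. At each point of the cell, $\widetilde f_{k,l}$ is therefore wrong with probability at least $1/4$. Summing over the cells and using \eqref{eq:transfer}, we get
\[
\sup_{\omega,H}\E\Lambda\ge m/4\ge c\min\big\{1,\ K^2\varepsilon^{-\alpha}B^{1-\theta}(q/n)^\theta\big\}.
\]
This proves the first claim.

Now suppose that, at some point of $U$, the contested duel is wrong and all the others are right. The tournament is then $\sigma^*_x$ with ranks $2$ and $3$ exchanged. It is transitive, so its Copeland ranking is wrong as well. By \eqref{eq:easy}, the set of points where an uncontested duel is wrong has mass at most
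\[
\frac K\varepsilon\sum_{a<a'}\mathcal E_{a,a'}(\widetilde f_{a,a'}).
\]
By hypothesis, the expectation of this quantity is $o(n^{-\theta})=o(m)$, uniformly in $\omega$ and $H$. The worst-case expected risk of the Copeland ranking is thus at least $m/8$ for large $n$.

Finally, ERM over $\G_\lin$ meets the hypothesis. Indeed, $b_{k,l}\le b(\F_\lin)=0$ on $\mathcal P$, so integrating \eqref{eq:pair} gives $\E\,\mathcal E_{k,l}(\widehat g_{k,l})\le C_\alpha r_n(B,q)=o(n^{-\theta})$.\qed

\begin{thebibliography}{99}

\bibitem[Baraud et~al.(2017)]{BBS17}
Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207:425--517, 2017.

\bibitem[Cl\'emen\c{c}on and Vogel(2020)]{CV20}
S.~Cl\'emen\c{c}on and R.~Vogel. A multiclass classification approach to label ranking. In \emph{AISTATS}, 2020. arXiv:2002.09420.

\bibitem[Daniely et~al.(2012)]{DSS12}
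A.~Daniely, S.~Sabato and S.~Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. In \emph{NIPS}, 2012.

\bibitem[Fotakis et~al.(2022a)]{FKP22}
D.~Fotakis, A.~Kalavasis and E.~Psaroudaki. Label ranking through nonparametric regression. In \emph{ICML}, 2022. arXiv:2111.02749.

\bibitem[Fotakis et~al.(2022b)]{FKKT22}
D.~Fotakis, A.~Kalavasis, V.~Kontonis and C.~Tzamos. Linear label ranking with bounded noise. In \emph{NeurIPS}, 2022.

\bibitem[Hanneke et~al.(2026)]{HWX26}
S.~Hanneke, H.~Wang and M.~Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

\bibitem[Li et~al.(2001)]{LLS01}
Y.~Li, P.~M. Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem[Mammen and Tsybakov(1999)]{MT99}
E.~Mammen and A.~B. Tsybakov. Smooth discrimination analysis. \emph{Annals of Statistics}, 27(6):1808--1829, 1999.

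\bibitem[Massart and N\'ed\'elec(2006)]{MN06}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[Talagrand(1994)]{T94}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22(1):28--76, 1994.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
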